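\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\px}{\partial_x}

\begin{document}

\title[Stabilization by a time-delayed feedback]{Global stabilization of higher-order KdV--Burgers equations with convex flux by a time-delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation
\[
u_t+(-1)^{j+1}\px^{2j+1}u+(-1)^m\px^{2m}u+\px F(u)+\lambda_0(x)u+\lambda(x)u(x,t-\tau)=0
\]
on the real line, with $1\le m\le j$, bounded coefficients, and a power flux $F$ of degree $p+1$. When $m=j$, $F(u)=|u|^{p+1}/(p+1)$ and $1\le p\le 2j-1$, we prove that the delayed term can itself stabilize the system. If $(-\px^2)^j+\lambda_0+\lambda$ is positive definite, then all solutions decay exponentially as soon as $\tau$ is below a bound that does not depend on the initial data. Thus $\lambda_0$ may vanish or be negative everywhere. For all $m\le j$ and $1\le p\le 4j-1$, we also prove global well-posedness in $L^2(\R)$, and exponential stability for every delay when $(-\px^2)^m+\lambda_0-|\lambda|$ is positive definite. In both cases the solutions eventually belong to $H^{2j+1}(\R)$ and decay there at the same rate.
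\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
The Korteweg--de Vries--Burgers equation and its higher-order versions describe long waves subject to steepening, dispersion and viscosity. On the whole line, viscosity barely acts on very long waves, so exponential decay requires a feedback, and a feedback usually acts with some lag. This leads to the problem
\begin{equation}\label{sys}
\begin{cases}
u_t+\LL u+\px F(u)+\lambda_0(x)u(x,t)+\lambda(x)u(x,t-\tau)=0&\text{in }\R\times(0,\infty),\\
u(x,s)=u_0(x,s)&\text{in }\R\times[-\tau,0],
\end{cases}
\end{equation}
where all functions are real-valued and
\[
\LL=(-1)^{j+1}\px^{2j+1}+(-1)^m\px^{2m},\qquad
F(u)=\frac{|u|^{p+1}}{p+1}\quad\text{or}\quad F(u)=\frac{|u|^pu}{p+1}.
\]
The flux $u^{p+1}/(p+1)$ is of the first, convex, type for odd $p$, and of the second type for even $p$.

Our main question is whether the delayed term can do the stabilizing, for data of arbitrary size. The difficulty is that a wave of amplitude $A$ moves at speed $A^p$. However small $\tau$ is, a large wave has moved far away by the time the feedback reacts to it.

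\subsection{Review of the results in the literature}
For $j=m=1$ and $\lambda=0$, exponential decay under an indefinite damping was proved by Cavalcanti et al.\ \cite{CCKR} for $p=1$, and by Gallego and Pazoto \cite{GaP} for $p<2$. For $2\le p<5$ and $L^2$ data, the latter paper constructs weak solutions and leaves their uniqueness open. Komornik and Pignotti \cite{KP} added the delayed term for $p=1$, and this line of work has been continued by Issa and Pignotti \cite{IP}.

The closest work is that of Capistrano-Filho, Gallego and Komornik \cite{CGK}. They consider \eqref{sys} for $1\le p<2j$, writing the proofs for $m=j$, and obtain exponential decay in $L^2(\R)$ if
\begin{equation}\label{old}
\begin{gathered}
\lambda_0\ge\gamma_0-\beta_0,\qquad \frac{e^\tau+1}{2}|\lambda|\le\gamma_1+\beta,\\
\mu_0:=\gamma_0-\gamma_1-c_q\|\beta_0+\beta\|_q^{\frac{2qj}{2qj-1}}>0.
\end{gathered}
\end{equation}
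Here $\gamma_0,\gamma_1$ are constants and $c_q$ comes from the Gagliardo--Nirenberg inequality. They prove decay in $H^s(\R)$, $s\le 2j+1$, when $\lambda=0$. Well-posedness and decay in $H^{2j+1}(\R)$ with delay are posed as an open problem in their concluding section.

Condition \eqref{old} sees only $|\lambda|$, so the delayed term is a disturbance which $\lambda_0$ must overcome. To our knowledge, this is so in all previous results on \eqref{sys}. Stabilizing delayed controllers for the KdV--Burgers equation on an interval were designed by Kang and Fridman \cite{KF}. Their result is regional, that is, it holds on an estimated set of initial data.

\subsection{Main results}
We write $\|\cdot\|_q$ for the norm of $L^q(\R)$, and set
\[
n=2j+1,\qquad k=\|\lambda_0\|_\infty+\|\lambda\|_\infty,\qquad \CC=C([-\tau,0];L^2(\R)),
\]
\[
X_T=C([0,T];L^2(\R))\cap L^{2n}(0,T;L^\infty(\R)).
\]
A global mild solution of \eqref{sys} is a function $u\in C([-\tau,\infty);L^2(\R))$ that extends $u_0$, belongs to every $X_T$, and satisfies Duhamel's formula. For $V\in L^\infty(\R)$ let
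\[
\mu(V)=\inf\Big\{\|\px^mw\|_2^2+\int_\R Vw^2\,dx:\ w\in H^m(\R),\ \|w\|_2=1\Big\}.
\]
This is the bottom of the spectrum of $(-\px^2)^m+V$. Testing with long waves shows that $\mu(V)\le\|V\|_\infty$, and that $\mu(V)=V$ for constant $V$. Our standing assumption is
\begin{equation}\label{H}
1\le m\le j,\qquad 1\le p\le 4j-1,\qquad \lambda_0,\lambda\in L^\infty(\R),\qquad\tau>0.
\end{equation}

\begin{Theorem}\label{wp}
Assume \eqref{H}. For every $u_0\in\CC$, problem \eqref{sys} has a unique global mild solution. For every $T>0$ it belongs to $L^2(0,T;H^m(\R))$, and the map $u_0\mapsto u\in X_T$ is Lipschitz on bounded sets. Moreover:
\begin{enumerate}
\item[(i)] $u\in C((n\tau,\infty);H^{n}(\R))$, and $\|u(t)\|_{H^n}\le C(R,t)\|u_0\|_\CC$ whenever $t>n\tau$ and $\|u_0\|_\CC\le R$.
\item[(ii)] If $u_0:[-\tau,0]\to L^2(\R)$ is Lipschitz and $u_0(0)\in H^n(\R)$, then $u\in C([0,\infty);H^n(\R))\cap C^1([0,\infty);L^2(\R))$.
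\end{enumerate}
\end{Theorem}

When the undelayed damping dominates, the delay may be arbitrary.

\begin{Theorem}\label{all}
Assume \eqref{H} and $\mu(\lambda_0-|\lambda|)>0$. Then the equation $\gamma=\mu(\lambda_0-e^{\gamma\tau}|\lambda|)$ has a unique positive root $\gamma_\tau$, and every solution of \eqref{sys} satisfies
\[
\|u(t)\|_2\le\big(1+\tau\|\lambda\|_\infty e^{\gamma_\tau\tau}\big)^{1/2}e^{-\gamma_\tau t}\|u_0\|_\CC,\qquad t\ge0.
\]
\end{Theorem}

Our principal result replaces $-|\lambda|$ by $+\lambda$. It requires
\begin{equation}\label{H2}
m=j,\qquad F(u)=\frac{|u|^{p+1}}{p+1},\qquad 1\le p\le 2j-1.
\end{equation}
For the flux $u^{p+1}/(p+1)$, this covers every odd $p<2j$. In particular it covers the nonlinearity $uu_x$ for every $j$.

\begin{Theorem}\label{main}
Assume \eqref{H} and \eqref{H2}. For all $K\ge1$ and $0<\eta<1$ there is $\sigma=\sigma(j,p,K,\eta)>0$ with the following property. If $\gamma>0$ and
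\[
0<k\le K,\qquad \mu(\lambda_0+\lambda)\ge\gamma+\eta k,\qquad k\tau\le\sigma,
\]
then
\begin{equation}\label{decay}
\|u(t)\|_2\le 2e^{-\gamma t}\|u_0\|_\CC\qquad\text{for all }t\ge0\text{ and all }u_0\in\CC.
\end{equation}
\end{Theorem}

Thus the admissible delay, the rate and the constant are all independent of the data.

\begin{Corollary}\label{cor}
Assume \eqref{H} and \eqref{H2}.
\begin{enumerate}
\item[(i)] If $0<\gamma<\mu(\lambda_0+\lambda)$, there is $\tau_0>0$ such that \eqref{decay} holds for all $\tau\le\tau_0$. More generally, if $0<\rho\le1$ and $\rho\tau\le\tau_0$, then the system with coefficients $\rho\lambda_0,\rho\lambda$ satisfies \eqref{decay} with rate $\rho\gamma$.
\item[(ii)] Let $\lambda_0,\lambda\ge0$. If
\begin{equation}\label{thick}
\inf_{x\in\R}\int_x^{x+L}(\lambda_0+\lambda)\,dy>0\quad\text{for some }L>0,
\end{equation}
then \eqref{decay} holds for some $\gamma>0$ and all small $\tau$. If \eqref{thick} fails, there is no $\tau$ for which the system is exponentially stable, even locally.
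\end{enumerate}
\end{Corollary}

For example, let $\lambda_0=0$ and let $\lambda$ be a positive multiple of the indicator function of a periodic set of positive measure. Under \eqref{H2}, this purely delayed feedback stabilizes all solutions if the delay is small. For any given delay, it does so if the multiple is small.

\begin{Corollary}\label{Hn}
Under the hypotheses of Theorem \ref{all} (with $\gamma=\gamma_\tau$) or of Theorem \ref{main}, for every $R>0$ there is $C(R)$ such that
\[
\|u(t)\|_{H^{2j+1}}\le C(R)e^{-\gamma t}\|u_0\|_\CC\qquad\text{if }t\ge(2j+1)\tau+1\text{ and }\|u_0\|_\CC\le R.
\]
\end{Corollary}

\subsection{Comments and article's structure}
\begin{itemize}
\item[1.] For $m=j$, Theorem \ref{all} contains the $L^2$ decay theorems of \cite{CGK}. Indeed, the Gagliardo--Nirenberg computation made there shows that \eqref{old} implies $\mu(\lambda_0-\frac{e^\tau+1}2|\lambda|)\ge\mu_0$, and their argument yields the rate $\gamma=\min\{\mu_0,1/2\}$ for $\|u(t)\|_2$. Since $e^{\gamma\tau}\le\frac{e^\tau+1}2$, we have $\gamma_\tau\ge\gamma$. Theorem \ref{wp} and Corollary \ref{Hn} answer their question on $H^{2j+1}(\R)$, with no smoothness of the coefficients.

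\item[2.] The main new ingredient is Proposition \ref{trans}, a bound on time translations that is uniform in the amplitude. It expresses that a wave which changes quickly in time must also dissipate quickly.

\item[3.] Several tools are borrowed. The linear estimates are of the type in \cite{KPV}, and Theorem \ref{all} uses a variant of the functionals in \cite{NP,KP,CGK}. The pairing of two conservation laws in Section \ref{s4} is Tartar's compensated compactness argument \cite{Ta}, in the form of an interaction identity as in \cite{GoP,GJO}. See also \cite{Sch} for KdV--Burgers equations and \cite{DOW} for the use of a single entropy. The choice of solution-dependent scales by a stopping time follows the idea of \cite{KL}.

\item[4.] The stability results compare as follows.
\end{itemize}
\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
&Equation&Feedback&Decay in\\\hline
\cite{CGK}&$p<2j$&\eqref{old}&$L^2$\\\hline
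Theorem \ref{all}&$m\le j$, $p\le4j-1$&$\mu(\lambda_0-|\lambda|)>0$, any $\tau$&$L^2$, $H^{2j+1}$\\\hline
Theorem \ref{main}&\eqref{H2}&$\mu(\lambda_0+\lambda)>0$, small $\tau$&$L^2$, $H^{2j+1}$\\\hline
\end{tabular}
\end{center}

Section \ref{s2} proves Theorem \ref{wp}. Section \ref{s3} proves Theorem \ref{all} and a necessary condition for stability. Section \ref{s4} proves Theorem \ref{main} and the corollaries. Section \ref{s5} discusses optimality and the remaining cases.

\section{Well-posedness theory}\label{s2}
Throughout the paper, $\theta\ge0$ is a smooth even function supported in $[-1,1]$ with integral one, and $\theta_h=h^{-1}\theta(\cdot/h)$. In this section we assume \eqref{H}, and $L^a_TL^b$ stands for $L^a(0,T;L^b(\R))$.

\subsection{Linear system}
The semigroup $S(t)=e^{-t\LL}$ has the multiplier $e^{it\xi^n-t\xi^{2m}}$. Put
\[
\Theta_a(t,s)=\sup_x\Big|\int_\R e^{ix\xi+it\xi^n-s\xi^{2m}}\xi^a\,d\xi\Big|.
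\]

\begin{Lemma}\label{ker}
For $a\in\{0,1,2\}$ and $0<|t|\le s\le2$,
\[
\Theta_a(t,s)\le C\begin{cases}|t|^{-(a+1)/n}&\text{if }2a+2<n,\\ |t|^{-1/2}s^{-(2a+2-n)/4}&\text{if }2a+2>n.\end{cases}
\]
\end{Lemma}

\begin{proof}
Van der Corput's lemma \cite[Ch.~VIII]{St2} states that
\[
\Big|\int_Ie^{i\varphi}\psi\Big|\le C\big(\inf_I|\varphi''|\big)^{-1/2}\big(\|\psi\|_{L^\infty(I)}+\|\psi'\|_{L^1(I)}\big)
\]
on any interval $I$. Hence the region $N\le|\xi|\le2N$ contributes at most $C|t|^{-1/2}N^{a+1-n/2}e^{-sN^2}$. In the second case, sum over all dyadic $N$. In the first case, sum over $N=2^i|t|^{-1/n}$, $i\ge0$, and use the trivial bound on $|\xi|\le|t|^{-1/n}$.
\end{proof}

Let $r=n/(n-2)$ and $\DD G(t)=\int_0^t\px S(t-s)G(s)\,ds$.

\begin{Lemma}\label{lin}
There is $\delta>0$ such that, for $0<T\le1$,
\begin{align}
\Big\|S(t)\varphi+\int_0^tS(t-s)f(s)\,ds\Big\|_{X_T}&\le C\big(\|\varphi\|_2+\|f\|_{L^1_TL^2}\big),\label{l1}\\
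\|\DD G\|_{X_T}&\le CT^\delta\|G\|_{L^r_TL^1},\label{l2}\\
\|\DD G\|_{L^\infty_TL^\infty}&\le CT^\delta\|G\|_{L^{2n/(2n-5)}_TL^1}.\label{l3}
\end{align}
\end{Lemma}

\begin{proof}
By Lemma \ref{ker}, $\|S(t)S(t')^*\|_{L^1\to L^\infty}\le C|t-t'|^{-1/n}$. The $TT^*$ argument and the Hardy--Littlewood--Sobolev inequality give \eqref{l1} for $f=0$. Minkowski's inequality gives the general case.

Next, $\|\px S(t)\|_{L^1\to L^\infty}$ is at most $Ct^{-2/n}$ if $n\ge5$, and at most $Ct^{-3/4}$ if $n=3$. In both cases its norm in $L^{2n/5}(0,T)$ is at most $CT^\delta$. Young's inequality gives \eqref{l3} and the $L^{2n}_TL^\infty$ part of \eqref{l2}.

Finally, with $y(s)=\|G(t-s)\|_1$,
\[
\|\DD G(t)\|_2^2\le C\int_0^t\!\!\int_0^t\Theta_2(s-s',s+s')\,y(s)y(s')\,ds\,ds'.
\]
If $n\ge7$, then $\Theta_2\le C|s-s'|^{-3/n}$. Since $|s|^{-3/n}$ is locally in $L^{n/4}$, Young's inequality gives the bound $CT^{2\delta}\|y\|_{L^r}^2$.

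If $n=3$ or $5$, then $\Theta_2\le C|s-s'|^{-1/2}(ss')^{-(6-n)/8}$. The Hardy--Littlewood--Sobolev inequality gives the bound $C\|s^{-(6-n)/8}y\|^2_{L^{4/3}}$. This is at most $CT^{2\delta}\|y\|_{L^r}^2$ by H\"older's inequality, because $\frac34-\frac1r=\frac2n-\frac14>\frac{6-n}8$. Continuity in time follows by density.
\end{proof}

The next lemma trades one space derivative for a small gain in time. Fix $\kappa\in(\frac1{n+1},\frac1n)$. For $1<\beta<2$, the space $C^\beta$ means $C^{1,\beta-1}$.

\begin{Lemma}\label{gain}
Let $0\le\alpha<1$ with $\alpha+\kappa\ne1$. Suppose that $w_t+\LL w=H$ on an open interval $I$, with $w\in C^\alpha(I;L^2)$ and $H\in C^\alpha(I;H^{-1})$. Then $w\in C^{\alpha+\kappa}(I';L^2)$ for each compact interval $I'\subset I$, with norm at most $C(\|w\|_{C^\alpha L^2}+\|H\|_{C^\alpha H^{-1}})$.
\end{Lemma}

\begin{proof}
Let $P(s)=\mathbf 1_{s>0}\,e^{-s}S(s)$. For $s>0$ and $0<h\le1$, the form of the multiplier gives
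\begin{align*}
\|P(s)\|_{H^{-1}\to L^2}&\le Ce^{-s}(1+s^{-1/2}),\\
\|P(s+h)-P(s)\|_{H^{-1}\to L^2}&\le Ch^\kappa e^{-s}(1+s^{-(1+n\kappa)/2}).
\end{align*}
Since $n\kappa<1$ and $\kappa<1/2$, it follows that
\begin{equation}\label{P}
\int_\R\|P(s+h)-P(s)\|_{H^{-1}\to L^2}\,ds\le Ch^\kappa.
\end{equation}
Choose $\chi\in C_c^\infty(I)$ equal to one near $I'$. Then $\chi w=P*\tilde H$, where $\tilde H=\chi H+(\chi+\chi')w$ and the convolution is in time. If $\Delta_h$ is the forward difference, then $\Delta_h^2(\chi w)=\Delta_hP*\Delta_h\tilde H$, which is $O(h^{\alpha+\kappa})$ in $L^2$. We conclude by the characterization of H\"older spaces through second differences \cite[Ch.~V]{St1}.
\end{proof}

\subsection{Nonlinear system}
We first treat data in $L^2(\R)$ and then higher regularity. We write $f[u](t)=-\lambda_0u(t)-\lambda u(t-\tau)$.

\begin{proof}[Proof of Theorem \ref{wp}]
\textbf{Step 1: local solutions.} We have
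\[
\|F(u)-F(v)\|_1\le C(\|u\|_\infty+\|v\|_\infty)^{p-1}(\|u\|_2+\|v\|_2)\|u-v\|_2.
\]
The assumption $p\le4j-1$ means that $(p-1)r\le2n$. Hence, for $T\le1$,
\begin{equation}\label{nl}
\|F(u)-F(v)\|_{L^r_TL^1}\le C(\|u\|_{X_T}+\|v\|_{X_T})^p\|u-v\|_{X_T}.
\end{equation}
Let $\|u_0\|_\CC\le R$. By \eqref{l1}, \eqref{l2} and \eqref{nl}, there is $T=T(R)\le\min\{1,\tau\}$ such that
\[
\Gamma u(t)=S(t)u_0(0)+\int_0^tS(t-s)f[u](s)\,ds-\DD F(u)(t)
\]
is a $\frac12$-contraction of the ball of radius $CR$ in $X_T$. This gives a local solution.

Suppose that $u,v\in X_T$ are mild solutions of $w_t+\LL w+\px F(w)=f$ and $w_t+\LL w+\px F(w)=g$, respectively. The same estimates give
\begin{equation}\label{diff}
\|u-v\|_{X_T}\le C\big(\|u(0)-v(0)\|_2+\|f-g\|_{L^1_TL^2}\big),
\end{equation}
provided that $T^\delta(\|u\|_{X_T}+\|v\|_{X_T})^p$ is small. Uniqueness and Lipschitz dependence on short intervals follow.

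\smallskip
\textbf{Step 2: energy inequality.} Define $\Gamma_h$ by replacing $F(u)$ with $\theta_h*F(\theta_h*u)$. It is a $\frac12$-contraction of the same ball. By dominated convergence in $L^r_TL^1$, we have $\Gamma_hu\to\Gamma u$ as $h\to0$. Hence the fixed points $u^h$ converge to $u$ in $X_T$.

The term $\px\theta_h*F(\theta_h*u^h)$ belongs to $L^1_TL^2$ and is orthogonal to $u^h$. So the linear energy identity applies to $u^h$. By weak lower semicontinuity, $u\in L^2(0,T;H^m)$ and
\begin{equation}\label{en}
\frac12\frac d{dt}\|u\|_2^2+\|\px^mu\|_2^2\le\int_\R f[u]\,u\,dx,
\end{equation}
in the sense that the integrated inequality holds between any two times. Gronwall's lemma gives
\begin{equation}\label{apriori}
\sup_{-\tau\le s\le t}\|u(s)\|_2\le e^{kt}\|u_0\|_\CC.
\end{equation}
Thus Step 1 can be iterated. This proves the assertions preceding (i).

\smallskip
\textbf{Step 3: pointwise bounds.} Suppose first that $u_0(0)\in H^1$. Let $u$ be in the ball of Step 1, with $\|u\|_{L^\infty_TL^\infty}\le M$. Since $p-1\le2n-4$,
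\[
\|F(u)\|_1\le\|u\|_2^2(1+M)(1+\|u\|_\infty)^{2n-5}.
\]
Using \eqref{l3} and $\|S(t)\|_{L^2\to L^\infty}\le Ct^{-1/4}$, we obtain
\[
\|\Gamma u\|_{L^\infty_TL^\infty}\le\|u_0(0)\|_{H^1}+C(R)+C(R)T^\delta(1+M).
\]
Decrease $T(R)$ so that $C(R)T^\delta\le\frac12$, and take $M=2\|u_0(0)\|_{H^1}+2C(R)+1$. Then $\Gamma$ preserves this closed subset of the ball, so the solution satisfies $|u|\le M$ on $\R\times[0,T]$.

For general data, \eqref{en} shows that every interval in $(0,\infty)$ contains a time at which $\|u\|_{H^1}$ is bounded in terms of $R$ and the interval. Restarting at such times gives $|u|\le C(R,I)$ on $\R\times I$, for each compact $I\subset(0,\infty)$. Consequently, for $t,s\in I$,
\begin{equation}\label{Flip}
\|F(u(t))\|_2\le C\|u(t)\|_2,\qquad\|F(u(t))-F(u(s))\|_2\le C\|u(t)-u(s)\|_2.
\end{equation}
If $u_0(0)\in H^1$, the set $I$ may contain $0$.

\smallskip
\textbf{Step 4: proof of (i).} Put $H=f[u]-\px F(u)$. We claim that, for $0\le i\le n+1$,
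\[
u\in C^{i\kappa}_{\rm loc}\big(((i-1)\tau,\infty);L^2\big),
\]
with norm at most $C(R,I)\|u_0\|_\CC$ on each compact subinterval $I$. For $i=0$ this is \eqref{apriori}. If it holds for some $i\le n$, then \eqref{Flip} gives $H\in C^{i\kappa}_{\rm loc}((i\tau,\infty);H^{-1})$. Lemma \ref{gain} then proves the claim for $i+1$.

Since $(n+1)\kappa>1$, we get $u\in C^1((n\tau,\infty);L^2)$. Now
\begin{equation}\label{ell}
(1+\LL)u=u-u_t+H,
\end{equation}
and $1+\LL:H^{s+n}\to H^s$ is an isomorphism for all $s$. Thus $u$ is continuous with values in $H^{n-1}$. Then $H$ is continuous with values in $L^2$, and so $u$ is continuous with values in $H^n$. Each of these norms is bounded by $C(R,I)\|u_0\|_\CC$.

\smallskip
\textbf{Step 5: proof of (ii).} The function $\varphi=u_0(0)$ is a stationary solution with source $g=\LL\varphi+\px F(\varphi)\in L^2$. By \eqref{diff}, $\|u(h)-\varphi\|_2\le Ch$ for small $h>0$. Hence $\|u(h+\cdot)-u_0\|_\CC\le Ch$. By Lipschitz dependence on the data, $u$ is locally Lipschitz from $[-\tau,\infty)$ to $L^2$.

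By \eqref{Flip}, $H$ is locally Lipschitz from $[0,\infty)$ to $H^{-1}$, and $H(0)\in L^2$. Differentiating Duhamel's formula gives
\[
u_t(t)=S(t)\big(H(0)-\LL\varphi\big)+\int_0^tS(t-s)H'(s)\,ds.
\]
This is continuous in $L^2$ on $[0,\infty)$, by \eqref{P}. We conclude with \eqref{ell}, as in Step 4.
\end{proof}

\section{Exponential stabilization: dominant undelayed damping}\label{s3}

\subsection{Decay for every delay}
\begin{proof}[Proof of Theorem \ref{all}]
The function $\gamma\mapsto\mu(\lambda_0-e^{\gamma\tau}|\lambda|)$ is continuous, nonincreasing, and positive at $0$. So it has a unique positive fixed point $\gamma=\gamma_\tau$. Put $w=e^{\gamma t}u$ and
\[
\mathcal E(t)=\|w(t)\|_2^2+e^{\gamma\tau}\int_{t-\tau}^t\int_\R|\lambda|w^2\,dx\,ds.
\]
From \eqref{en} and $2|w(t)w(t-\tau)|\le w(t)^2+w(t-\tau)^2$, we get
\[
\frac12\mathcal E'\le-\|\px^mw\|_2^2-\int_\R\big(\lambda_0-e^{\gamma\tau}|\lambda|-\gamma\big)w^2\,dx\le0.
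\]
Therefore $\|w(t)\|_2^2\le\mathcal E(0)\le(1+\tau\|\lambda\|_\infty e^{\gamma\tau})\|u_0\|_\CC^2$.
\end{proof}

\subsection{A necessary condition}
Fix $\chi\in C_c^\infty(-1,1)$ with $\|\chi\|_2=1$. Given points $x_N$, let $\chi_N(x)=N^{-1/2}\chi((x-x_N)/N)$.

\begin{Proposition}\label{nec}
Assume \eqref{H}, and suppose that $\|u(t)\|_2\le Ce^{-\gamma t}\|u_0\|_\CC$ for all sufficiently small $u_0$. Let $a,b\in\R$ and $x_N$ be such that
\[
\|(\lambda_0-a)\chi_N\|_2+\|(\lambda-b)\chi_N\|_2\to0\qquad(N\to\infty).
\]
Then every root of $z+a+be^{-z\tau}=0$ satisfies $\operatorname{Re}z\le-\gamma$.
\end{Proposition}

\begin{proof}
Let $y(t)=\epsilon\operatorname{Re}e^{zt}$ with $\epsilon>0$ small. Let $u_N$ be the solution with history $y(s)\chi_N$, and put $y_N(t)=\int u_N(t)\chi_N\,dx$. The $u_N$ are bounded in $X_T$, so the $F(u_N)$ are bounded in $L^1_TL^1$. Moreover, $\|\chi_N'\|_\infty$ and $\|\LL^*\chi_N\|_2$ tend to zero. Testing the equation with $\chi_N$ gives
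\[
y_N'+ay_N+by_N(\cdot-\tau)\to0\quad\text{in }L^1(0,T).
\]
Since $y_N=y$ on $[-\tau,0]$, Gronwall's lemma gives $y_N\to y$ locally uniformly. Hence $|y(t)|\le C'e^{-\gamma t}$ for all $t\ge0$, which forces $\operatorname{Re}z\le-\gamma$.
\end{proof}

\section{Exponential stabilization: stabilizing delayed feedback}\label{s4}
We assume \eqref{H2} until Subsection \ref{ss44}. The feedback can be written as
\begin{equation}\label{split}
f[u](t)=-(\lambda_0+\lambda)u(t)+\lambda\big(u(t)-u(t-\tau)\big).
\end{equation}
The last term is controlled by the following estimate. It is quadratic in $(u,f)$, although the equation is nonlinear and no bound on $u$ is assumed.

\begin{Proposition}\label{trans}
There is a nondecreasing function $\omega:(0,\frac12]\to(0,\infty)$, depending only on $j$ and $p$, with $\omega(0^+)=0$ and the following property. Let $I=[a,a+T]$ with $T\ge1$, and let $f\in L^2(I;L^2)$. Suppose that $u\in C(I;L^2)\cap L^2(I;H^j)$ solves $u_t+\LL u+\px F(u)=f$. Then, for $0<s\le T/2$,
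\begin{multline*}
\int_a^{a+T-s}\|u(t+s)-u(t)\|_2^2\,dt\\
\le\omega\Big(\frac sT\Big)\int_I\big(\|u\|_2^2+T\|\px^ju\|_2^2+T^2\|f\|_2^2\big)\,dt.
\end{multline*}
\end{Proposition}

We first prove a local estimate for solutions of unit size, uniformly as the viscosity vanishes. We then cover the line by intervals on which the rescaled solution has unit size.

\subsection{Local estimates}
Let $B_R=(-R,R)$, $0<\varepsilon\le1$ and $|\alpha|\le1$. Let $g\in L^2(0,1;L^2)$, and let $v\in C([0,1];L^2)\cap L^2(0,1;H^j)$ satisfy
\begin{equation}\label{v}
v_t+\alpha\varepsilon^{2j+1}\px^{2j+1}v+(-1)^j\varepsilon^{2j}\px^{2j}v+\px F(v)=g
\end{equation}
and
\begin{equation}\label{unit}
\int_0^1\!\!\int_{B_{12}}\big(v^2+\varepsilon^{2j}|\px^jv|^2+g^2+|v|^{p+2}\big)\,dx\,dt\le12^4.
\end{equation}
In this subsection, constants depend only on $j$, $p$ and the fixed cutoff functions. We put
\[
q(a)=\frac{|a|^{p+1}a}{p+2},\qquad W(a,b)=q(a)b-\frac{a^2}2F(b).
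\]
Then $q'(a)=aF'(a)$, and $W(a,a)=c_p|a|^{p+3}$ with $c_p=\frac{p}{2(p+1)(p+2)}>0$.

The Gagliardo--Nirenberg inequality and $p+2\le4j$ give $\px F(v)\in L^1(0,1;L^2)$. We may therefore justify the computations below as follows. Mollify \eqref{v} in $x$, regard $g-\px F(v)$ as a source, and pass to the limit after the integrations by parts.

For $\psi\in C_c^\infty(\R)$ and smooth $w$,
\begin{align}
\Big|\int\psi w\,\px^{2j}w\Big|&\le C\sum_{i=0}^j\int|\px^i\psi|\,|\px^{j-i}w|\,|\px^jw|,\label{ibp1}\\
\Big|\int\psi w\,\px^{2j+1}w\Big|&\le C\sum_{i=0}^j\int|\px^{i+1}\psi|\,|\px^{j-i}w|\,|\px^jw|.\label{ibp2}
\end{align}
To get \eqref{ibp2}, move $j+1$ derivatives onto $\psi w$ and use $\int\psi\,\px^{j+1}w\,\px^jw=-\frac12\int\psi'(\px^jw)^2$.

By \eqref{unit} and interpolation on $B_{12}$, we have $\varepsilon^{2j}\int_0^1\|v\|^2_{H^j(B_{12})}dt\le C$. Take $\psi\in C_c^\infty(B_{12})$ equal to one on $B_{11}$, and multiply \eqref{v} by $\psi v$. By \eqref{unit}--\eqref{ibp2}, the function $t\mapsto\int\psi v^2dx$ and its derivative are bounded in $L^1(0,1)$. Hence
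\begin{equation}\label{sup}
\sup_{0\le t\le1}\|v(t)\|_{L^2(B_{11})}\le C.
\end{equation}

In the rest of this subsection, unlabelled norms of $v$ are taken on $B_{11}$. Set
\[
\Lambda(t)=\|v(t)\|_{H^1},\qquad d(t)=(\varepsilon\Lambda(t))^{p+1}.
\]
By \eqref{sup} and interpolation,
\begin{equation}\label{interp}
\|v\|_{H^i}\le C\|v\|_{H^j}^{i/j}\quad(0\le i\le j),\qquad\|v\|_\infty^2\le C\Lambda.
\end{equation}
Thus $\int_0^1(\varepsilon\Lambda)^{2j}dt\le C$. Since $2\le p+1\le2j$, this gives
\begin{equation}\label{d}
\int_0^1\big((\varepsilon\Lambda)^2+d\big)\,dt\le C.
\end{equation}

Given $\phi\in C_c^\infty(B_{10})$ with $0\le\phi\le1$, define for $0<h\le1$
\[
G_h(t)=\iint\phi(x)\theta_h(x-y)W\big(v(x,t),v(y,t)\big)\,dy\,dx,
\]
and let $G_0(t)=c_p\int\phi|v|^{p+3}dx$.

\begin{Lemma}\label{inter}
For $0<\ell\le h\le1$,
\[
\Big|\int_0^1(G_\ell-G_h)\,dt\Big|\le C\big(h^{1/2}+\varepsilon\ell^{-1/2}\big).
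\]
\end{Lemma}

\begin{proof}
Let $\zeta(x)=\int_{-\infty}^x(\theta_\ell-\theta_h)$. It is supported in $[-h,h]$, and
\[
\|\zeta\|_2\le Ch^{1/2},\qquad\|\zeta'\|_2\le C\ell^{-1/2}.
\]
Put $\psi=\phi\,(\zeta*v)$ and $J(t)=\frac12\int\psi v^2dx$. By \eqref{sup}, $|J|\le Ch^{1/2}$. Moreover,
\[
J'=\int\psi v\,v_t\,dx+\frac12\int\phi v^2(\zeta*v_t)\,dx.
\]
We substitute \eqref{v} for $v_t$ and estimate the resulting terms.

The nonlinear term contributes
\[
\int\psi_xq(v)-\frac12\int\phi v^2\big(\zeta'*F(v)\big)=G_\ell-G_h+\int\phi'q(v)(\zeta*v).
\]
The last integral is at most $Ch^{1/2}\int_{B_{10}}|v|^{p+2}$ in absolute value. The source contributes at most $Ch^{1/2}\|g\|_{L^2(B_{11})}$.

For $0\le i\le j$ we have
\[
\|\px^i\psi\|_\infty\le Ch^{1/2}\|v\|_{H^i},\qquad\|\px^{i+1}\psi\|_\infty\le C\ell^{-1/2}\|v\|_{H^i}.
\]
Also $\|v\|_{H^i}\|v\|_{H^{j-i}}\le C\|v\|_{H^j}$, by \eqref{interp}. In view of \eqref{ibp1} and \eqref{ibp2}, the dissipative and dispersive terms in the first integral of $J'$ are bounded by
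\[
C\big(h^{1/2}+\varepsilon\ell^{-1/2}\big)\varepsilon^{2j}\|v\|_{H^j}^2.
\]
In the second integral, move $j$ derivatives onto $\phi v^2$. Then use $\|\px^j(\phi v^2)\|_1\le C\|v\|_{H^j}$ and, on $B_{10}$,
\[
|\zeta*\px^jv|\le Ch^{1/2}\|v\|_{H^j},\qquad|\zeta'*\px^jv|\le C\ell^{-1/2}\|v\|_{H^j}.
\]
This gives the same bound. Integration over $(0,1)$ completes the proof.
\end{proof}

\begin{Lemma}\label{high}
The function $Y(t)=\int_{B_9}|v|^{p+3}dx$ satisfies $\int_0^1Y\,dt\le C$.
\end{Lemma}

\begin{proof}
Take $\phi=1$ on $B_9$, $\ell=\varepsilon^2$ and $h=1$. By Young's inequality,
\begin{align*}
W(a,b)&\ge c_p|a|^{p+3}-C|a|^{p+2}|a-b|-Ca^2|a-b|^{p+1}\\
&\ge\tfrac12c_p|a|^{p+3}-Ca^2|a-b|^{p+1}.
\end{align*}
If $x\in B_{10}$ and $|x-y|\le\ell$, then $|v(x)-v(y)|\le\ell^{1/2}\Lambda=\varepsilon\Lambda$. Hence $G_\ell\ge\frac12c_pY-Cd$. On the other hand, $F\ge0$ and \eqref{sup} give $G_1\le C\int_{B_{10}}|v|^{p+2}$. The result follows from Lemma \ref{inter}, \eqref{unit} and \eqref{d}.
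\end{proof}

\begin{Lemma}\label{space}
For each integer $N\ge2$ there is $h_N\in(0,1)$, depending only on $N$ and $p$, with the following property. For every $v$ as above there is $h\in[h_N,1]$ such that
\[
\int_0^1\|v-\theta_h*v\|_{L^2(B_5)}^2\,dt\le CN^{-2/(p+3)}.
\]
\end{Lemma}

\begin{proof}
Take $\phi\in C_c^\infty(B_8)$ equal to one on $B_5$.

\smallskip
\textbf{Step 1: coercivity.} Since $F'(s)=|s|^{p-1}s$,
\begin{multline*}
W(a,a)+W(b,b)-W(a,b)-W(b,a)\\
=\frac12\int_b^a\!\!\int_b^a(s-s')\big(F'(s)-F'(s')\big)\,ds\,ds'\ge c|a-b|^{p+3}.
\end{multline*}
Put $a=v(x)$ and $b=v(y)$, multiply by $\phi(x)\theta_h(x-y)$, and integrate. We may exchange $x$ and $y$ at the cost of $|\phi(x)-\phi(y)|\le Ch$. So the left side becomes $2(G_0-G_h)+O(hY)$. By Jensen's and H\"older's inequalities,
\begin{equation}\label{coer}
c\|v-\theta_h*v\|_{L^2(B_5)}^{p+3}\le G_0-G_h+ChY.
\end{equation}

\smallskip
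\textbf{Step 2: three bounds at a fixed time.} Put $\varrho(t)=\varepsilon^2\Lambda(t)$, and let $\ell=M\varepsilon^2\le1$. We claim that
\begin{align}
|G_0-G_\ell|&\le CY^{\frac{p+2}{p+3}}\big(M^{\frac{p+5}2}\varrho^2d\big)^{\frac1{p+3}},\label{b1}\\
|G_s|&\le CY&&(\ell\le s\le1),\label{b2}\\
|G_s|&\le CM^{-1/2}\varrho^{-\frac{p+2}2}d&&(\ell\le s\le1,\ \varrho>0).\label{b3}
\end{align}
For $|z|\le\ell$, the function $v(\cdot+z)-v$ is bounded by $\ell\Lambda$ in $L^2(B_8)$ and by $\ell^{1/2}\Lambda$ in $L^\infty(B_8)$. Therefore
\[
\|v(\cdot+z)-v\|_{L^{p+3}(B_8)}^{p+3}\le(\ell\Lambda)^2(\ell^{1/2}\Lambda)^{p+1}=M^{\frac{p+5}2}\varrho^2d.
\]
Since $|W(a,a)-W(a,b)|\le C(|a|+|b|)^{p+2}|a-b|$, H\"older's inequality gives \eqref{b1}. Bound \eqref{b2} follows from $|W(a,b)|\le C(|a|^{p+3}+|b|^{p+3})$. Finally, by \eqref{sup} and \eqref{interp},
\[
|G_s|\le\|\theta_s\|_2\big(\|q(v)\|_1\|v\|_2+\|v\|_2^2\|F(v)\|_2\big)\le C\ell^{-1/2}\Lambda^{p/2}.
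\]
As $\ell^{-1/2}\Lambda^{p/2}=M^{-1/2}\varrho^{-\frac{p+2}2}d$, this is \eqref{b3}.

\smallskip
\textbf{Step 3: choice of the scales.} Bound \eqref{b1} is useful when $\varrho$ is small, and \eqref{b3} when $\varrho$ is large. We choose $M$ so that the intermediate times matter little. Define $\varrho_0=1$ and, recursively,
\[
M_i=N^2\varrho_i^{-(p+2)},\qquad\varrho_{i+1}^2=N^{-(p+3)}M_i^{-\frac{p+5}2}.
\]
The $\varrho_i$ decrease and the $M_i$ increase. Put
\[
\varepsilon_N=N^{-1}M_N^{-1/2},\qquad h_N=\varepsilon_N/N,
\]
and note that $\varepsilon_N\le\varrho_N/N$.

If $\varepsilon>\varepsilon_N$, take $h=h_N$. Then \eqref{d} gives
\[
\int_0^1\|v-\theta_h*v\|^2_{L^2(B_5)}dt\le h^2\int_0^1\Lambda^2dt\le CN^{-2}.
\]

Now let $\varepsilon\le\varepsilon_N$. The sets $\{t:\varrho_{i+1}<\varrho(t)\le\varrho_i\}$, $0\le i<N$, are disjoint. By Lemma \ref{high}, the integral of $Y$ over one of them is at most $C/N$. Fix such an $i$, and take
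\[
M=M_i,\qquad\ell=M_i\varepsilon^2,\qquad h=N^{-2}.
\]
Then $\ell\le h$, $h\ge h_N$ and $\varepsilon\ell^{-1/2}\le1/N$. With $E=\{t:\varrho(t)\le\varrho_{i+1}\}$, write
\[
\int_E(G_0-G_h)=\int_E(G_0-G_\ell)+\int_0^1(G_\ell-G_h)-\int_{(0,1)\setminus E}(G_\ell-G_h).
\]
Each term on the right is $O(1/N)$:
\begin{itemize}
\item for the first, use \eqref{b1}, H\"older's inequality in time, Lemma \ref{high}, \eqref{d} and the definition of $\varrho_{i+1}$;
\item for the second, use Lemma \ref{inter};
\item for the third, use \eqref{b2} where $\varrho_{i+1}<\varrho\le\varrho_i$, and \eqref{b3} with \eqref{d} where $\varrho>\varrho_i$.
\end{itemize}
By \eqref{coer}, it follows that $\int_E\|v-\theta_h*v\|_{L^2(B_5)}^{p+3}dt\le C/N$.

Outside $E$ we have $\varepsilon\Lambda>\varrho_N/\varepsilon\ge N$. So $(0,1)\setminus E$ has measure at most $CN^{-2}$, by \eqref{d}, and the integrand is bounded there, by \eqref{sup}. H\"older's inequality in time finishes the proof.
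\end{proof}

\begin{Lemma}\label{time}
There is a nondecreasing function $\omega_1$, depending only on $j$ and $p$, with $\omega_1(0^+)=0$ and such that, for $0<s\le\frac12$,
\begin{equation}\label{t1}
\int_0^{1-s}\|v(t+s)-v(t)\|^2_{L^2(B_5)}\,dt\le\omega_1(s).
\end{equation}
If $\varepsilon=1$, the left side is also at most
\begin{equation}\label{t2}
Cs^{\frac2{n+1}}\mathcal N,\qquad\text{where }\mathcal N=\int_0^1\!\!\int_{B_{12}}\big(v^2+|\px^jv|^2+g^2\big)\,dx\,dt.
\end{equation}
\end{Lemma}

\begin{proof}
Equation \eqref{v} gives, for $0<h\le1$,
\begin{equation}\label{dt}
\|\partial_t\theta_h*v\|_{L^2(B_5)}\le Ch^{-n}\big(\|v\|_{L^2(B_6)}+\|g\|_{L^2(B_6)}+\|F(v)\|_{L^1(B_6)}\big).
\end{equation}
By \eqref{unit}, the time integral of the right side is at most $Ch^{-n}$. Together with \eqref{sup}, this bounds the left side of \eqref{t1}, with $\theta_h*v$ in place of $v$, by $Csh^{-n}$. By Lemma \ref{space}, we may take
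\[
\omega_1(s)=C\inf_{N\ge2}\big(N^{-2/(p+3)}+sh_N^{-n}\big).
\]

Now let $\varepsilon=1$. By the Gagliardo--Nirenberg inequality and \eqref{sup},
\[
\|F(v)\|_1\le C\|v\|_2^{p+1-\frac{p-1}{2j}}\|v\|_{H^j}^{\frac{p-1}{2j}}\le C\|v\|_{H^j}.
\]
So the square of \eqref{dt} has time integral at most $Ch^{-2n}\mathcal N$. Also $\int_0^1\|v-\theta_h*v\|_{L^2(B_5)}^2dt\le Ch^2\mathcal N$. Hence the left side of \eqref{t1} is at most $C(h^2+s^2h^{-2n})\mathcal N$. Take $h=s^{1/(n+1)}$.
\end{proof}

\subsection{Time translations on the whole line}
\begin{proof}[Proof of Proposition \ref{trans}]
Replace $u$ and $f$ by
\[
A\,u(T^{1/(2j)}x,a+Tt)\quad\text{and}\quad AT\,f(T^{1/(2j)}x,a+Tt),\qquad A^p=T^{1-1/(2j)}.
\]
The new functions solve \eqref{v} with $\varepsilon=1$ and $\alpha=(-1)^{j+1}T^{-1/(2j)}$. The desired inequality becomes its own case $a=0$, $T=1$. It therefore suffices to treat that case, uniformly for $|\alpha|\le1$.

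For Borel sets $U\subset\R$ define the finite measures
\[
\nu(U)=\int_0^1\!\!\int_U\big(u^2+|\px^ju|^2+f^2\big),\qquad\nu_1(U)=\int_0^1\!\!\int_U|u|^{p+2},
\]
and let $D(U)=\int_0^{1-s}\int_U|u(t+s)-u(t)|^2$. We must show that $D(\R)\le\omega(s)\nu(\R)$. With $B(x,L)=(x-L,x+L)$, set
\[
Z(x,L)=L^{-1-2/p}\,\nu(B(x,L))+L^{-2-2/p}\,\nu_1(B(x,L)).
\]
This function is continuous in $L$, and it tends to zero as $L\to\infty$, uniformly in $x$.

For $L\ge1$, the functions
\begin{equation}\label{resc}
v(y,t)=L^{-1/p}u(x+Ly,t),\qquad g(y,t)=L^{-1/p}f(x+Ly,t)
\end{equation}
solve \eqref{v} with $\varepsilon=1/L$. The two terms of $Z(x,L)$ are equal to
\[
\int_0^1\!\!\int_{B_1}\big(v^2+\varepsilon^{2j}|\partial_y^jv|^2+g^2\big)\qquad\text{and}\qquad\int_0^1\!\!\int_{B_1}|v|^{p+2}.
\]
Moreover, $Z(x,12L)\le1$ implies \eqref{unit}, because $2+2/p\le4$. Let
\[
\Omega=\{x\in\R:Z(x,L)\ge1\text{ for some }L\ge1\}.
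\]

\smallskip
\textbf{Step 1: points of $\Omega$.} For $x\in\Omega$, let $L=L(x)$ be the largest radius with $Z(x,L)\ge1$. These radii are bounded, and
\[
Z(x,L)=1,\qquad Z(x,12L)<1.
\]
So the local estimates apply to \eqref{resc}. Write $z=L^{-1-2/p}\nu(B(x,L))$. H\"older's inequality and Lemma \ref{high} give
\[
1=z+\int_0^1\!\!\int_{B_1}|v|^{p+2}\le z+z^{\frac1{p+1}}\Big(\int_0^1Y\,dt\Big)^{\frac p{p+1}}\le z+Cz^{\frac1{p+1}}.
\]
Therefore $z\ge c>0$. Scaling back \eqref{t1}, we obtain
\[
D(B(x,5L))\le\omega_1(s)L^{1+2/p}\le C\omega_1(s)\,\nu(B(x,L)).
\]
By Vitali's covering lemma, there are countably many disjoint intervals $B(x_i,L(x_i))$, $x_i\in\Omega$, whose fivefold dilates cover $\Omega$. The sum of $D$ over these dilates is at most $C\omega_1(s)\nu(\R)$.

\smallskip
\textbf{Step 2: the other points.} If $x\notin\Omega$, then $Z(x,12)<1$. So \eqref{t2} applies with $L=1$ and gives
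\[
D(B(x,5))\le Cs^{\frac2{n+1}}\nu(B(x,12)).
\]
Choose a maximal $1$-separated set of such points. The corresponding intervals $B(x,5)$ cover $\R\setminus\Omega$, and the intervals $B(x,12)$ have bounded overlap.

Adding the two contributions proves the result, with $\omega(s)=C\big(\omega_1(s)+s^{2/(n+1)}\big)$.
\end{proof}

\subsection{Stabilization in $L^2(\R)$}
\begin{proof}[Proof of Theorem \ref{main}]
We shall choose $\sigma\le\frac12$. Note that $\gamma\le\mu(\lambda_0+\lambda)\le k$. For $w\in H^j$, the quantity
\[
\|\px^jw\|_2^2+\int(\lambda_0+\lambda-\gamma)w^2dx
\]
is bounded below both by $\eta k\|w\|_2^2$ and by $\|\px^jw\|_2^2-2k\|w\|_2^2$. Take the convex combination of these bounds with weight $c_0=\eta/4$ on the second. It shows that the quantity is at least $c_0(\|\px^jw\|_2^2+k\|w\|_2^2)$.

Define the nondecreasing functions
\begin{align*}
\mathcal Q(t)&=\int_0^te^{2\gamma s}\big(\|\px^ju\|_2^2+k\|u\|_2^2\big)\,ds,\\
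\mathcal R(t)&=k\int_0^te^{2\gamma s}\|u(s)-u(s-\tau)\|_2^2\,ds.
\end{align*}
By \eqref{en}, \eqref{split} and Young's inequality,
\begin{equation}\label{E1}
e^{2\gamma t}\|u(t)\|_2^2+c_0\mathcal Q(t)\le\|u_0\|_\CC^2+c_0^{-1}\mathcal R(t).
\end{equation}

We now estimate $\mathcal R$. Since $\gamma\tau\le k\tau\le\sigma$, bound \eqref{apriori} gives $\mathcal R(\tau)\le C\sigma\|u_0\|_\CC^2$. Take $T=K/k\ge1$, so that $\tau/T\le\sigma$ and $\gamma T\le K$. Let $t_N=NT/2+T$.

Apply Proposition \ref{trans}, with $s=\tau$ and $f=f[u]$, on the intervals $[iT/2,iT/2+T]$, $0\le i\le N$. Almost every point lies in at most two of them. The intervals $[iT/2+\tau,iT/2+T]$ cover $[\tau,t_N]$. On each interval the weight $e^{2\gamma s}$ varies by a factor of at most $e^{2K}$. Hence
\begin{multline*}
\mathcal R(t_N)-\mathcal R(\tau)\\
\le2e^{2K}\omega(\sigma)\int_0^{t_N}e^{2\gamma s}\Big(k\|u\|_2^2+K\|\px^ju\|_2^2+\frac{K^2}k\|f[u]\|_2^2\Big)ds.
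\end{multline*}
Since $\|f[u](s)\|_2^2\le k^2(\|u(s)\|_2^2+\|u(s-\tau)\|_2^2)$, we conclude that
\begin{equation}\label{E2}
\mathcal R(t_N)\le C_K\big(\omega(\sigma)+\sigma\big)\big(\|u_0\|_\CC^2+\mathcal Q(t_N)\big),
\end{equation}
where $C_K$ depends only on $K$.

Fix $\sigma$ so that $C_K(\omega(\sigma)+\sigma)\le c_0^2/2$. Then \eqref{E1} and \eqref{E2} give
\[
\frac{c_0}2\mathcal Q(t_N)\le\Big(1+\frac{c_0}2\Big)\|u_0\|_\CC^2.
\]
Inserting this into \eqref{E2}, we see that the right side of \eqref{E1} at $t_N$ is at most $(2+c_0)\|u_0\|_\CC^2\le4\|u_0\|_\CC^2$. As $\mathcal R$ is nondecreasing and $N$ is arbitrary, \eqref{decay} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Take $K=\max\{1,k\}$, $\eta=(\mu(\lambda_0+\lambda)-\gamma)/k$ and $\tau_0=\sigma/k$. For $0<\rho\le1$ we have $\mu(\rho V)\ge\rho\mu(V)$ for every $V$. So Theorem \ref{main} applies to $\rho\lambda_0,\rho\lambda$ and $\rho\gamma$, with the same $K$ and $\eta$.

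(ii) Let $V=\lambda_0+\lambda$, and assume \eqref{thick}. On each interval $I$ of length $L$,
\[
\sup_Iw^2\le2\inf_Iw^2+2L\int_Iw_x^2\le C\int_I(Vw^2+w_x^2).
\]
Summing over a partition of $\R$ gives $\|w\|_2^2\le C\int(Vw^2+w_x^2)$. Together with $\|w_x\|_2^2\le\epsilon\|w\|_2^2+C_\epsilon\|\px^jw\|_2^2$, this yields $\mu(V)>0$. Hence (i) applies.

If \eqref{thick} fails, choose $x_N$ with $\int_{x_N-N}^{x_N+N}V\le1$. Then $\|\lambda_0\chi_N\|_2$ and $\|\lambda\chi_N\|_2$ are $O(N^{-1/2})$. Proposition \ref{nec}, with $a=b=z=0$, excludes every positive rate.
\end{proof}

\subsection{Stabilization in $H^{2j+1}(\R)$}\label{ss44}
\begin{proof}[Proof of Corollary \ref{Hn}]
Let $t_0=t-n\tau-1\ge0$. Under either theorem, the history $u(t_0+\cdot)$ satisfies
\[
\|u(t_0+\cdot)\|_\CC\le Ce^{-\gamma t_0}\|u_0\|_\CC\le CR.
\]
The equation is autonomous, so we may apply Theorem \ref{wp}(i) to this history at time $n\tau+1$. This gives $\|u(t)\|_{H^n}\le C(R)e^{-\gamma t_0}\|u_0\|_\CC$.
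\end{proof}

\section{Concluding remarks}\label{s5}

\subsection{Optimality for constant coefficients}
If $\lambda_0$ and $\lambda$ are constants, Proposition \ref{nec} applies with $a=\lambda_0$ and $b=\lambda$. It has three consequences.
\begin{itemize}
\item[1.] If $\lambda_0+\lambda\le0$, there is a real root $z\ge0$, and exponential stability fails for every delay. So the positivity of $\mu(\lambda_0+\lambda)$ in Theorem \ref{main} cannot be dropped.
\item[2.] If $\lambda>|\lambda_0|$, then $z=i\sqrt{\lambda^2-\lambda_0^2}$ is a root for a suitable $\tau$. Together with item 1, this shows that $\lambda_0\ge|\lambda|$ is necessary for stability at all delays, while Theorem \ref{all} shows that $\lambda_0>|\lambda|$ is sufficient. For $\lambda_0=0$ the root occurs at $\lambda\tau=\pi/2$, so a bound on $k\tau$ is needed in Theorem \ref{main}.
\item[3.] If $\lambda\le0<\lambda_0+\lambda$, then $z=-\gamma_\tau$ is a root. The rate in Theorem \ref{all} is then the best possible.
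\end{itemize}

\subsection{Remaining cases}
Theorems \ref{wp} and \ref{all} cover every integer power below the $L^2$-critical value $p=4j$, whereas Theorem \ref{main} is proved only under \eqref{H2}. The equality $m=j$ lets the dissipation control the dispersive terms in Lemma \ref{inter}. Convexity is used in Lemma \ref{high} and in \eqref{coer}, and the bound $p\le2j-1$ is used in \eqref{d}. We do not know whether Theorem \ref{main} holds for $m<j$, for larger $p$, or for the flux $u^{p+1}/(p+1)$ with even $p$. Finally, the value of $\sigma$ given by the proof is extremely small, and it would be interesting to determine the true delay margin.

\begin{thebibliography}{99}
\bibitem{CGK} R. de A. Capistrano-Filho, F. A. Gallego and V. Komornik, \emph{A qualitative study of the generalized dispersive systems with time-delay: The unbounded case}, revised version of arXiv:2303.06693.
\bibitem{CCKR} M. M. Cavalcanti, V. N. Domingos Cavalcanti, V. Komornik and J. H. Rodrigues, \emph{Global well-posedness and exponential decay rates for a KdV--Burgers equation with indefinite damping}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014).
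\bibitem{DOW} C. De Lellis, F. Otto and M. Westdickenberg, \emph{Minimal entropy conditions for Burgers equation}, Quart. Appl. Math. 62 (2004).
\bibitem{GaP} F. A. Gallego and A. F. Pazoto, \emph{On the well-posedness and asymptotic behavior of the generalized KdV--Burgers equation}, arXiv:1509.08148.
\bibitem{GJO} M. Goldman, M. Josien and F. Otto, \emph{New bounds for the inhomogenous Burgers and the Kuramoto--Sivashinsky equations}, arXiv:1503.06059.
\bibitem{GoP} F. Golse and B. Perthame, \emph{Optimal regularizing effect for scalar conservation laws}, arXiv:1112.2309.
\bibitem{IP} I. Issa and C. Pignotti, \emph{Energy decay for Korteweg--de Vries--Burgers equations with delay feedback}, lecture by C. Pignotti at Control of PDEs in Hauts-de-France, Calais, 2025.
\bibitem{KF} W. Kang and E. Fridman, \emph{Distributed stabilization of Korteweg--de Vries--Burgers equation in the presence of input delay}, Automatica 100 (2019), 260--273.
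\bibitem{KPV} C. E. Kenig, G. Ponce and L. Vega, \emph{Oscillatory integrals and regularity of dispersive equations}, Indiana Univ. Math. J. 40 (1991).
\bibitem{KL} J. Kinnunen and J. L. Lewis, \emph{Higher integrability for parabolic systems of $p$-Laplacian type}, Duke Math. J. 102 (2000).
\bibitem{KP} V. Komornik and C. Pignotti, \emph{Well-posedness and exponential decay estimates for a Korteweg--de Vries--Burgers equation with time-delay}, arXiv:1906.02488.
\bibitem{NP} S. Nicaise and C. Pignotti, \emph{Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks}, SIAM J. Control Optim. 45 (2006).
\bibitem{Sch} M. E. Schonbek, \emph{Convergence of solutions to nonlinear dispersive equations}, Comm. Partial Differential Equations 7 (1982).
\bibitem{St1} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
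\bibitem{St2} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{Ta} L. Tartar, \emph{Compensated compactness and applications to partial differential equations}, Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV, Pitman, 1979.
\end{thebibliography}

\end{document}
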